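# A SHORT PROOF OF THE PROTO-DIFFERENTIABILITY OF GENERALIZED KUHN-TUCKER POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite-dimensional composite optimization problems with $\mathcal C^2$ data and polyhedral primal and dual sets, Rockafellar showed that the generalized Kuhn-Tucker points depend proto-differentiably on the parameters, provided these include the canonical primal and dual perturbations. The derivatives are the Kuhn-Tucker points of an auxiliary linear-quadratic problem. This theorem is proved here in full, starting from the definitions. The main step is a proof of Robinson's reduction lemma in a few lines, by cutting the polyhedron down to a compact one and comparing maximizers of linear functions. Farkas' lemma, the Minkowski-Weyl theorem and the calculus of polar cones are not needed.

**Keywords:** Kuhn-Tucker points, proto-derivatives, polyhedral sets, reduction lemma.

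## 1. Introduction

The optimization model of Rockafellar [1] is

$$(\mathcal P)\qquad \text{minimize } f(x)+h(F(x)) \text{ over } x\in X,\quad\text{where } h(u)=\sup_{y\in Y}\{y\cdot u-g(y)\}.$$

Here $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are nonempty and polyhedral, meaning that each is defined by finitely many weak linear inequalities. The data $f:\mathbb R^n\to\mathbb R$, $F:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^m\to\mathbb R$ are $\mathcal C^2$, and $g$ is convex.

**Example.** With $g\equiv0$ and $Y=\mathbb R^m_+$, the term $h(F(x))$ imposes the constraint $F(x)\le0$. With the unit simplex in place of $\mathbb R^m_+$, it is the largest component of $F(x)$.

Our purpose is to give an elementary proof of the main result of [1], Theorem 3, which says how to differentiate the solutions of the first-order conditions for $(\mathcal P)$ under perturbation. Its difficulty lies in the local behavior of normal cones to polyhedral sets, and we settle that in this section. In Section 2 the theorem is stated and proved, and the argument is compared with earlier ones.

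For a convex set $C$ and a vector $c$, let $\operatorname{argmax}_C c$ be the set of maximizers of $z\mapsto c\cdot z$ over $C$. The normal cone of convex analysis is defined by

$$c\in N_C(z)\iff z\in\operatorname{argmax}_C c. \tag{1.1}$$

In particular it is empty when $z\notin C$.

**Definition 1.** *Let $L(x,y)=f(x)+y\cdot F(x)-g(y)$. A pair $(x,y)$ is a generalized Kuhn-Tucker point of $(\mathcal P)$ if $-\nabla_xL(x,y)\in N_X(x)$ and $\nabla_yL(x,y)\in N_Y(y)$.*

It is immediate from (1.1) that $N_C$ has closed graph when $C$ is closed, that $N_C(tz)=N_C(z)$ for $t>0$ when $C$ is a cone, and that $N_{X\times Y}(x,y)=N_X(x)\times N_Y(y)$. Normal cones are also *local*: if two convex sets agree on an open set, so do their normal cone mappings. This is because a local maximum of a linear function on a convex set is global.

Now let $Z=\{z\mid a_i\cdot z\le b_i,\ i=1,\dots,r\}$. Near a point $z\in Z$ the inactive inequalities play no role, so $Z$ agrees there with $z+T_Z(z)$, where

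$$T_Z(z)=\{z'\mid a_i\cdot z'\le0\ \text{ for all } i \text{ with } a_i\cdot z=b_i\}$$

is the tangent cone. By locality, $N_Z(z)$ depends only on which inequalities are active at $z$. Thus *a polyhedral set has only finitely many different normal cones*.

**Proposition 1** (Robinson's reduction lemma). *Let $Z$ be polyhedral, let $\bar c\in N_Z(\bar z)$, and put $Z_*=\{z'\in T_Z(\bar z)\mid \bar c\cdot z'=0\}$. For all $(z',c')$ in some neighborhood of $(0,0)$,*

$$\bar c+c'\in N_Z(\bar z+z')\iff c'\in N_{Z_*}(z'). \tag{1.2}$$

**Proof.** Translate $Z$ so that $\bar z=0$. By locality we may intersect $Z$ with a cube centered at $0$, and so assume that $Z$ is compact. The set

$$M=\operatorname{argmax}_Z\bar c=\{z\in Z\mid \bar c\cdot z=0\}$$

agrees with $Z_*$ near $0$, since $Z$ agrees with $T_Z(0)$ there.

The normal cones of $Z$ that do not contain $\bar c$ are closed and finite in number. For small $c'$, therefore, none of them contains $\bar c+c'$. By (1.1), this says that every maximizer of $\bar c+c'$ over $Z$ lies in $M$. A maximizer exists by compactness, so the maximum values over $Z$ and over $M$ are equal. As $\bar c$ vanishes on $M$, we get

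$$\operatorname{argmax}_Z(\bar c+c')=\operatorname{argmax}_M(\bar c+c')=\operatorname{argmax}_M c'. \tag{1.3}$$

Hence $\bar c+c'\in N_Z(z')$ if and only if $c'\in N_M(z')$. By locality, $N_M(z')=N_{Z_*}(z')$ for $z'$ near $0$. □

## 2. Perturbations and derivatives

Let $f$ and $F$ now depend also on $w\in\mathbb R^d$ and be $\mathcal C^2$ in $(w,x)$ jointly. The assumptions on $X$, $Y$ and $g$ are unchanged. For $u\in\mathbb R^m$ and $v\in\mathbb R^n$, consider

$$(\mathcal P(u,v,w))\qquad \text{minimize } f(w,x)-x\cdot v+h(F(w,x)-u)\text{ over }x\in X.$$

Let $S(u,v,w)$ be the set of generalized Kuhn-Tucker points of this problem. With $L(w,x,y)=f(w,x)+y\cdot F(w,x)-g(y)$, these are the solutions $(x,y)$ of

$$v-\nabla_xL(w,x,y)\in N_X(x),\qquad \nabla_yL(w,x,y)-u\in N_Y(y). \tag{2.1}$$

Fix any $(\bar u,\bar v,\bar w)$ and any $(\bar x,\bar y)\in S(\bar u,\bar v,\bar w)$. For $t>0$, let $\Gamma_t$ be the graph of the difference quotient

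$$(u',v',w')\mapsto[S(\bar u+tu',\bar v+tv',\bar w+tw')-(\bar x,\bar y)]/t.$$

**Definition 2.** *The mapping $S$ is proto-differentiable at $(\bar u,\bar v,\bar w)$ for $(\bar x,\bar y)$ if $\Gamma_t$ converges to a set $\Gamma$ as $t\downarrow0$, in the following sense:*

*(a) every limit of a sequence of points $\xi^\nu\in\Gamma_{t^\nu}$ with $t^\nu\downarrow0$ belongs to $\Gamma$;*

*(b) every point of $\Gamma$ is the limit as $t\downarrow0$ of points $\xi_t\in\Gamma_t$, defined for all small $t>0$.*

*The mapping with graph $\Gamma$ is then the proto-derivative.*

The auxiliary problem that describes this derivative is

$$(\mathcal P'(u',v',w'))\qquad\text{minimize } f_*(w',x')-x'\cdot v'+h_*(F_*(w',x')-u')\text{ over }x'\in X_*.$$

Its data are as follows, with all derivatives of $L$ evaluated at $(\bar w,\bar x,\bar y)$:

$$\begin{aligned}
f_*(w',x')&=x'\cdot\nabla^2_{xw}L\,w'+\tfrac12x'\cdot\nabla^2_{xx}L\,x',\\
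F_*(w',x')&=\nabla^2_{yw}L\,w'+\nabla^2_{yx}L\,x',\\
g_*(y')&=-\tfrac12y'\cdot\nabla^2_{yy}L\,y'=\tfrac12y'\cdot\nabla^2g(\bar y)y',\\
h_*(u')&=\sup\nolimits_{y'\in Y_*}\{y'\cdot u'-g_*(y')\},\\
X_*&=\{x'\in T_X(\bar x)\mid x'\perp\nabla_xL-\bar v\},\\
Y_*&=\{y'\in T_Y(\bar y)\mid y'\perp\nabla_yL-\bar u\}.
\end{aligned}$$

Since $X_*$ and $Y_*$ are polyhedral cones and $g_*$ is convex, this is again a problem of the form $(\mathcal P(u,v,w))$.

**Theorem 1** (Rockafellar [1, Theorem 3]). *Let $X$ and $Y$ be nonempty polyhedral sets, and let $f$, $F$ and $g$ be $\mathcal C^2$ with $g$ convex. Then $S$ is proto-differentiable at every $(\bar u,\bar v,\bar w)$ for every $(\bar x,\bar y)\in S(\bar u,\bar v,\bar w)$. The proto-derivative assigns to $(u',v',w')$ the set of generalized Kuhn-Tucker points of $(\mathcal P'(u',v',w'))$.*

**Proof.** Put $z=(x,y)$, $s=(v,-u)$, $Z=X\times Y$ and $G=(\nabla_xL,-\nabla_yL)$, and use the same coordinates for barred and primed vectors. Then (2.1) reads $s-G(w,z)\in N_Z(z)$. In particular $\bar c=\bar s-G(\bar w,\bar z)$ belongs to $N_Z(\bar z)$. Let $Z_*$ be the corresponding cone in Proposition 1. Because $G$ is differentiable, the quotients

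$$G_t(w',z')=[G(\bar w+tw',\bar z+tz')-G(\bar w,\bar z)]/t$$

converge as $t\downarrow0$, uniformly on bounded sets, to the linear mapping $G_*=\nabla G(\bar w,\bar z)$.

By definition, $(s',w',z')\in\Gamma_t$ means that

$$\bar c+t[s'-G_t(w',z')]\in N_Z(\bar z+tz').$$

On any bounded set of triples $(s',w',z')$, the increments to $\bar c$ and $\bar z$ here tend to $0$ uniformly. We may therefore apply Proposition 1, and then drop the factors $t$ because $Z_*$ and its normal cones are cones. Thus on each bounded set, for all sufficiently small $t$,

$$(s',w',z')\in\Gamma_t\iff s'-G_t(w',z')\in N_{Z_*}(z'). \tag{2.2}$$

Let $\Gamma$ be the set of triples satisfying

$$s'-G_*(w',z')\in N_{Z_*}(z'). \tag{2.3}$$

Property (a) follows by passing to the limit in (2.2), since convergent sequences are bounded and $N_{Z_*}$ has closed graph. For (b), take $(s',w',z')\in\Gamma$ and put

$$s'_t=s'+G_t(w',z')-G_*(w',z'). \tag{2.4}$$

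Then $s'_t\to s'$, and (2.2) gives $(s'_t,w',z')\in\Gamma_t$ for all small $t$. So $\Gamma_t$ converges to $\Gamma$.

It remains to interpret (2.3). On $T_Z(\bar z)=T_X(\bar x)\times T_Y(\bar y)$, both terms of

$$\bar c\cdot z'=(\bar v-\nabla_xL)\cdot x'+(\nabla_yL-\bar u)\cdot y'$$

are nonpositive by (2.1). Their sum vanishes exactly when both do, so $Z_*=X_*\times Y_*$. The function $L_*=f_*+y'\cdot F_*-g_*$ has the gradients

$$\begin{aligned}
\nabla_{x'}L_*&=\nabla^2_{xw}L\,w'+\nabla^2_{xx}L\,x'+\nabla^2_{xy}L\,y',\\
\nabla_{y'}L_*&=\nabla^2_{yw}L\,w'+\nabla^2_{yx}L\,x'+\nabla^2_{yy}L\,y',
\end{aligned}$$

so $G_*=(\nabla_{x'}L_*,-\nabla_{y'}L_*)$. Hence (2.3) says that

$$v'-\nabla_{x'}L_*(w',x',y')\in N_{X_*}(x'),\qquad \nabla_{y'}L_*(w',x',y')-u'\in N_{Y_*}(y').$$

These are the conditions (2.1) for $(\mathcal P'(u',v',w'))$. □

Formula (2.4) shows what the canonical perturbations $u$ and $v$ are for: they absorb the error of linearization. Every element of $\Gamma$ is realized by an arc in the graph of $S$ along which $(w,x,y)$ moves in a straight line.

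The proof may be compared with its predecessors. The change of variables to $(s,z)$ and the final interpretation of (2.3) are taken from [1]. The convergence of the graphs is obtained there by quoting [2, Theorem 5.6], the corresponding theorem for general polyhedral variational inequalities. The shortest complete route previously known to us combines the reduction lemma with a linearization of the smooth part, in the manner of Dontchev and Rockafellar [3], [4]. We have kept that outline, and the correction (2.4) is a standard device. The simplification is in the reduction lemma, which carries the weight of that route.

Robinson [5, Proposition 4.4] derived the lemma from his "sticky face" lemma [6, Lemma 3.5], for which he later published a short proof [7]. The behavior of maximizers expressed by (1.3) is his discovery. A simpler proof of the reduction lemma is given in [4, Lemma 2E.4]. It passes to the polar of the tangent cone, needs the Minkowski-Weyl theorem to know that this polar is polyhedral, localizes a second time there, and then compares two systems of complementarity conditions. Hang, Jung and Sarabi [8, Theorem 3.1] give a direct proof that also covers polyhedral functions. Even for sets, it treats the two implications separately, using generators for the normal cones, a polarity relation, and a description of $Z_*$ by positive multipliers.

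The observation that finitely many closed cones force nearby solutions into $M$ is also known. It appears within the proof of [8, Lemma 2.1] and, in terms of graphs, in Drusvyatskiy and Lewis [9, Examples 2.10 and 4.3]. The latter paper develops the general principle of replacing a set by such an "identifiable" subset and relates it to critical cones. For the role of the face $M$, see also Burke and Moré [10].

What shortens the argument here is making that observation *after* truncating $Z$, and for all points of the truncated set. By itself the observation gives only the implication from left to right in (1.2), because it says nothing when there is no maximizer. On a compact set a maximizer always exists, and both implications come at once from (1.3). This is why no generators, multipliers, polar cones or complementarity conditions enter the proof of Proposition 1.

## References

1. R.T. Rockafellar, "Perturbation of generalized Kuhn-Tucker points in finite-dimensional optimization," in *Nonsmooth Analysis and Related Topics*, F.H. Clarke et al. (editors), Plenum Press, 1989, 393–402.

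2. R.T. Rockafellar, "Proto-differentiability of set-valued mappings and its applications in optimization," Ann. Inst. H. Poincaré: Analyse Non Linéaire **6** (1989), 449–482.

3. A.L. Dontchev and R.T. Rockafellar, "Ample parameterization of variational inclusions," SIAM J. Optim. **12** (2001), 170–187.

4. A.L. Dontchev and R.T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd edition, Springer, New York, 2014.

5. S.M. Robinson, "An implicit-function theorem for a class of nonsmooth functions," Math. Oper. Research **16** (1991), 292–309.

6. S.M. Robinson, "Local structure of feasible sets in nonlinear programming, Part II: Nondegeneracy," Math. Prog. Studies **22** (1984), 217–230.

7. S.M. Robinson, "A short proof of the sticky face lemma," Math. Programming **168** (2018), 5–9.

8. N.T.V. Hang, W. Jung and M.E. Sarabi, "Role of subgradients in variational analysis of polyhedral functions," arXiv:2207.07470 (2022).

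9. D. Drusvyatskiy and A.S. Lewis, "Optimality, identifiability, and sensitivity," arXiv:1207.6628 (2012).

10. J.V. Burke and J.J. Moré, "Exposing constraints," SIAM J. Optim. **4** (1994), 573–595.
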